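# Detection Implies Recovery in Sparse PCA, Single-Index Models, and Other Symmetric Noisy Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—In many learning problems, detecting a hidden structure and recovering it are believed to be equally hard. A recovery algorithm usually gives a detector at once. We study the converse, treating the detector as a black box. Consider any model in dimension $n$ whose samples have a likelihood ratio bounded above and below, and whose hidden parameter is a support or a direction with the natural symmetry. We prove that every efficient detector that uses $m$ samples and beats the constant-degree polynomial bound can be converted into an efficient recovery algorithm that uses $mn^{\varepsilon}$ samples, for any fixed $\varepsilon>0$. The dimension, sparsity and noise level do not change.

We then remove the condition on the detector for two standard problems. For sparse PCA with a vanishing spike, and for noisy Gaussian single-index models with generative exponent at least two, efficient detection and efficient recovery have the same sample complexity up to a factor $n^{\varepsilon}$. No hardness conjecture is used.

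**Index Terms**—Search-to-decision reduction, sparse PCA, single-index model, low-degree polynomials, attribution

## I. Introduction

High-dimensional data are often examined for a hidden structure, such as a small group of correlated coordinates or a direction that governs a label. *Detection* asks whether the structure is present. *Recovery* asks where it is. In sparse principal component analysis (PCA) and in single-index models, the known efficient algorithms for both tasks can need polynomially more samples than exhaustive search [1]–[3].

Much of the evidence for these gaps concerns detection, and it passes to recovery because an estimate can be checked on fresh data. This leaves open the possibility of a fast algorithm that certifies the presence of a sparse principal component, using far fewer samples than any fast algorithm needs to locate it. We rule this out.

Let $Q$ be the law of one sample when no structure is present, and let $P_x$ be its law when the hidden parameter is $x$. A detector with $m$ samples has *advantage* $\delta$ if

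$$\mathbb E_x P_x^{m}(\text{accept})-Q^{m}(\text{accept})\ge\delta,$$

where $x$ is uniformly distributed. Put $L_x=dP_x/dQ$ and $\chi(x,x')=\mathbb E_Q[L_xL_{x'}]-1$. For independent uniform $x,x'$, define

$$\Lambda_D(m)^2=\max_{1\le j\le D} m^j\,\mathbb E\,\chi(x,x')^j=\max_{1\le j\le D} m^j\,\big\|\mathbb E_x(L_x-1)^{\otimes j}\big\|^2_{L^2(Q^j)}. \tag{1}$$

Up to a factor depending on $D$, this is the usual low-degree bound for sums of functions of at most $D$ samples [4].

Some condition on the detector is unavoidable. Let $X\sim N(0,I_n)$, and let $Y$ equal $\operatorname{sign}\langle w,X\rangle$, flipped with probability $1/4$. The statistic $\sum_{i\ne j}Y_iY_j\langle X_i,X_j\rangle$ detects the dependence once $m\gg\sqrt n$. Recovering $w$ takes $\Omega(n)$ samples, since each label carries one bit. This detector has degree two. Our main result is that, in symmetric noisy models, such a gap can occur only when the bound (1) already accounts for the detector's advantage.

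The proof has two parts. First, we subtract a constant-degree polynomial from the detector and differentiate the remainder with respect to the sample distribution. The derivatives form a vector $F_x$, which we call the *signature* of $x$. It has mean zero over $x$ and can be estimated with vanishing relative error. Second, we divide $\|F_x\|^2$ among the elementary symmetries of the model, which are coordinate swaps or small rotations. A symmetry that fixes $x$ receives nothing, and this locates $x$.

## II. Literature Review

### A. Detection and Recovery in High-Dimensional Statistics

Reductions from planted clique give conditional lower bounds for sparse PCA detection [1], [2]. In [2] they are transferred to recovery by turning an estimator into a test. Reductions between spiked models, treating each task separately, appear in [5]. For single-index models, [3] identifies the scale $n^{k^\star/2}$, where $k^\star$ is the generative exponent, through an algorithm and lower bounds for restricted classes of algorithms. Evidence for detection–recovery gaps in other models is given in [6], [7]. We know of no earlier reduction from recovery to detection for sparse PCA or for general single-index links.

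### B. Search-to-Decision Reductions

Such reductions are known for planted clique [8], [9], and for learning with errors and its relatives, where algebraic structure is available [10], [11]. For random local functions and sparse noisy parities, a detector with $m$ samples and constant advantage gives recovery with about $m^3$ samples [12], with $nm$ samples after a change of arity [13], or with $n^2m$ samples for any predicate [14]. The last paper uses a transformation of two coordinates that preserves the planted law when their hidden values agree. Our swaps use the same observation. In those local models a sample involves a bounded number of coordinates. Ours may involve all of them.

### C. Low-Degree Polynomials

The low-degree heuristic [15] predicts that efficient tests cannot beat polynomials. It has some rigorous consequences [16], but it is false in general [17]. The work closest to ours in technique is that of Nagda and Raghavendra [18]. They remove the low-degree part of a detector and apply a noise operator to what remains, which produces a stronger *detector*. We borrow that idea. Here the polynomial is fitted to the derivatives under the planted law, and the outcome is an *estimator*.

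### D. Attribution Techniques

On a product space, the Shapley value of a variance game divides each interaction's variance by its order [19]. This amounts to applying an inverse Laplacian; see also [20]. We use the same normalization on a group. We also use Hoeffding's variance formula [21], a standard path bound for the spectral gap [22], and a rotational form of the gradient outer product used in learning with queries [23].

## III. Analytical Results

Fix $\varepsilon\in(0,1)$ and $a\ge1$, and let $n$ be large. Put

$$D=\lceil 4(5a+1)/\varepsilon\rceil,\qquad \gamma=n^{-\varepsilon/4},\qquad \eta=n^{-\varepsilon/16}.$$

Constants $C$ and the exponents in $n^{O(1)}$ do not depend on $n$. "Efficient" means randomized polynomial time, with real arithmetic and Gaussian or uniform draws at unit cost. Theorems III.1–III.4 make the following assumptions.

1. **Symmetry.** A compact group $\mathcal G$ acts on the sample space $\mathcal Z$ and acts transitively on the parameters. It preserves $Q$, and $gz\sim P_{gx}$ whenever $z\sim P_x$.
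2. **Noise.** $1/B\le L_x\le B$.
3. **Access.** We can efficiently run the detector, apply group elements, and sample from Haar measure, from $Q$, and from $P_{x'}$ for any $x'$ that we choose.
4. **Size.** $B,\ m,\ 1/\delta\le n^a$.
5. **Advantage.** $\delta\ge 2^{D+1}\sqrt{D!}\,\Lambda$, where $\Lambda=\Lambda_D(Bm)$.

Call a function *samplable* if an efficient algorithm, given its argument, returns an unbiased estimate of its value with magnitude at most $n^{O(1)}$. This property is preserved by polynomial-size sums with polynomially bounded coefficients, by products of two functions, and by averaging over a distribution that we can sample. Repetition gives any inverse-polynomial accuracy with exponentially small failure probability.

### A. From a Detector to a Signature

We first show that the detector gives access to a nonconstant function of the hidden parameter.

**Theorem III.1.** *Let $\mathcal H=\bigoplus_{j=1}^D L^2([0,1]\times\mathcal Z^j,\,dt\otimes Q^j)$, with $\mathcal G$ acting on all the $\mathcal Z$ arguments simultaneously. There are vectors $F_x\in\mathcal H$ with the following properties.*

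*(a) $F_{gx}=gF_x$ and $\mathbb E_xF_x=0$.*

*(b) $\beta:=\|F_x\|^2\ge\gamma^{D+1}$.*

*(c) From $M_0=\lceil 2B^2mn^{\varepsilon/2}\rceil$ samples of an unknown $P_x$, we can define a function $\hat F\in\mathcal H$ that is samplable without further data and satisfies $\mathbb E\|\hat F-F_x\|^2\le C\gamma\beta$.*

*Proof.* Before running the detector, shuffle its samples and apply one Haar-random group element to all of them. This preserves the advantage. The acceptance probability $f:\mathcal Z^m\to[0,1]$ is now symmetric and $\mathcal G$-invariant.

We have $m>D$. Otherwise the chi-square divergence of $\mathbb E_xP_x^m$ from $Q^m$, which equals $\sum_{j=1}^m\binom mj\mathbb E\chi^j$, would be at most $2\Lambda^2$. That would give $\delta\le\Lambda$, contrary to Assumption 5.

*Step 1: Derivatives.* For a bounded symmetric function $h$ of $p$ samples, write $h[\nu_1,\ldots,\nu_p]$ for its integral against a product of signed measures. Given a law $P$, define

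$$\pi_ih(y_1,\ldots,y_i)=h[\delta_{y_1}-P,\ldots,\delta_{y_i}-P,P^{p-i}],$$

where $\delta_y$ is a point mass. Let $U$ be the average of $h$ over all $p$-subsets of $M\ge p$ independent samples from $P$. Hoeffding's formula [21] states that

$$\operatorname{Var}U=\sum_{i=1}^p\binom pi^2\binom Mi^{-1}\|\pi_ih\|^2_{L^2(P^i)}. \tag{2}$$

Put

$$s=\sqrt{Bm},\qquad v_x=s(L_x-1),\qquad P_{x,t}=(1-t)Q+tP_x\quad(0\le t\le1).$$

The density of $P_{x,t}$ with respect to $Q$ also lies in $[1/B,B]$. Write $(m)_j=m!/(m-j)!$. For a symmetric function $h$ of $m$ samples, define

$$\nabla^jh(P)(z_1,\ldots,z_j)=(m)_j\,s^{-j}\,h[\delta_{z_1}-Q,\ldots,\delta_{z_j}-Q,P^{m-j}].$$

This function is symmetric and has $Q$-mean zero in each argument. Unmarked norms and inner products of such functions are taken under powers of $Q$.

Take $P=P_{x,t}$. The function $\nabla^jf(P)$ is obtained from $(m)_js^{-j}\pi_jf$ by centering each argument under $Q$, which is an orthogonal projection. Formula (2) with $M=p=m$ gives $\binom mj\|\pi_jf\|^2_{L^2(P^j)}\le1$. Since $Q\le BP$,

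$$\|\nabla^jf(P)\|^2\le (m)_j^2\,s^{-2j}B^j\binom mj^{-1}\le j!\qquad(1\le j\le m). \tag{3}$$

*Step 2: Removing a polynomial.* For each $t$, define $c_D,c_{D-1},\ldots,c_1$ in this order by

$$c_j=\mathbb E_x\nabla^jf(P_{x,t})-\sum_{l=j+1}^D\frac{t^{l-j}}{(l-j)!}\big\langle c_l,\mathbb E_xv_x^{\otimes(l-j)}\big\rangle. \tag{4}$$

Here the bracket integrates out the last $l-j$ arguments. Each $c_j$ is symmetric, $\mathcal G$-invariant, and centered under $Q$ in each argument. By (1), $\|\mathbb E_xv_x^{\otimes i}\|\le\Lambda\le1$ for $1\le i\le D$. Downward induction with (3) gives $\|c_j\|\le2^{D-j}\sqrt{D!}$, so

$$\sum_{j=1}^D\|c_j\|\le2^D\sqrt{D!}. \tag{5}$$

Define

$$f_t(z_1,\ldots,z_m)=f(z_1,\ldots,z_m)-\sum_{l=1}^D\frac{s^l}{(m)_l}\sum_{I\subseteq[m],\,|I|=l}c_l(z_I),$$

and let $b_j(x,t)=\nabla^jf_t(P_{x,t})$.

The measure $\delta_z-Q$ has total mass zero. Hence a term $c_l(z_I)$ contributes to $\nabla^j$ only if $I$ contains the first $j$ positions, and there are $\binom{m-j}{l-j}$ such sets. Integrating a centered argument against $P_{x,t}$ is the same as pairing it with $tv_x/s$. Therefore

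$$b_j(x,t)=\nabla^jf(P_{x,t})-\sum_{l=j}^D\frac{t^{l-j}}{(l-j)!}\big\langle c_l,v_x^{\otimes(l-j)}\big\rangle. \tag{6}$$

For $j\le D$, (4) gives $\mathbb E_xb_j(x,t)=0$. For $j>D$ the sum is empty, so $\|b_j(x,t)\|^2\le j!$. Set

$$F_x=\big(\gamma^{j/2}\,b_j(x,\cdot)\big)_{j=1}^D.$$

Since $f_t$ and $Q$ are invariant, (a) holds. By transitivity, $\beta_j=\int_0^1\|b_j(x,t)\|^2dt$ does not depend on $x$, and $\beta=\sum_{j\le D}\gamma^j\beta_j$.

*Step 3: Size of the signature.* The derivative of $f[P_{x,t}^m]$ in $t$ is $\langle\nabla^1f(P_{x,t}),v_x\rangle$. Integrate over $t$, average over $x$, and use (6) with $j=1$. This gives

$$\delta\le\int_0^1\mathbb E_x\langle b_1(x,t),v_x\rangle\,dt+\int_0^1\sum_{l=1}^D\frac{t^{l-1}}{(l-1)!}\big\langle c_l,\mathbb E_xv_x^{\otimes l}\big\rangle\,dt.$$

By (5) and Assumption 5, the second integral is at most $\delta/2$. Also $\|v_x\|^2\le s^2\,\mathbb E_QL_x^2\le B^2m$. The Cauchy–Schwarz inequality yields

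$$\beta_1\ge\frac{\delta^2}{4B^2m}\ge n^{-5a-1}\ge\gamma^D,$$

which proves (b).

*Step 4: Estimation.* Let $Z_1,\ldots,Z_{M_0}$ be the data. Draw and store independent $Z_i'\sim Q$ and uniform $U_i\in[0,1]$. Put $Z_i^t=Z_i$ if $U_i\le t$, and $Z_i^t=Z_i'$ otherwise. For each $t$, these are independent samples from $P=P_{x,t}$.

For $j\le D$ and $z\in\mathcal Z^j$, consider the function of $m-j$ samples

$$h_z(y)=(m)_j\,s^{-j}f_t[\delta_{z_1}-Q,\ldots,\delta_{z_j}-Q,\delta_{y_1},\ldots,\delta_{y_{m-j}}].$$

Let $\hat b_j(t)(z)$ be its average over all $(m-j)$-subsets of the $Z_i^t$. This is unbiased for $b_j(x,t)(z)$. Put $\hat F=(\gamma^{j/2}\hat b_j)_{j\le D}$.

The function $(m-j)_i\,s^{-i}\pi_ih_z$ is $b_{j+i}(x,t)(z,\cdot)$ with its last $i$ arguments centered under $P$. Centering does not increase the $L^2(P^i)$ norm, and $P\le BQ$. Since $M_0\ge2m$, we have $(M_0)_i\ge(M_0/2)^i$ for $i\le m$. Integrating (2) over $z\sim Q^j$ therefore gives

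$$\mathbb E\|\hat b_j(t)-b_j(x,t)\|^2\le\sum_{i=1}^{m-j}\frac{(Bs^2)^i}{i!\,(M_0)_i}\|b_{j+i}(x,t)\|^2\le\sum_{i=1}^{m-j}\frac{\gamma^{2i}}{i!}\|b_{j+i}(x,t)\|^2. \tag{7}$$

Thus the error at each order is controlled by the signal at higher orders. The terms with $j+i>D$ total at most

$$\sum_{i>D-j}\gamma^{2i}\frac{(j+i)!}{i!}\le C\gamma^{2(D+1-j)}.$$

Multiply (7) by $\gamma^j$, integrate over $t$, and sum over $j$. We obtain

$$\mathbb E\|\hat F-F_x\|^2\le\sum_{l=2}^D\gamma^l\beta_l\sum_{j=1}^{l-1}\gamma^{l-j}+C\gamma^{D+2}\le2\gamma\beta+C\gamma\beta,$$

where the last step uses (b).

It remains to check samplability. One run of the detector estimates $f$. The recursion (4) has constant depth, and each pairing with $v_{x'}$ is an integral against $s(P_{x'}-Q)$ for a parameter $x'$ that we draw ourselves. Hence $c_j$, $f_t$ and $h_z$ are samplable. Choosing a random subset of the stored data shows that $\hat F$ is samplable. ∎

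### B. From the Signature to the Hidden Parameter

The signature can be a complicated function, and its estimation error can be much more sensitive to a symmetry than the signature itself. The next theorem gives a normalization under which the relative error stays small.

Let $\nu$ be the uniform law on a conjugacy class of $\mathcal G$ that is closed under inversion and can be sampled efficiently. Suppose every element of $\mathcal G$ is a product of at most $R\le n^{O(1)}$ members of the class. Let $\mathcal H_0$ be the orthogonal complement of the invariant vectors, and put $\Delta=I-\mathbb E_{\tau\sim\nu}\tau$. Negative powers of $\Delta$ are defined to be zero on invariant vectors. Set

$$\xi(\tau;F)=2^{-1/2}(I-\tau)\Delta^{-1/2}F.$$

**Theorem III.2.** *The following statements hold.*

*(a) $\Delta^{-1/2}$ commutes with $\mathcal G$ and has norm at most $R$.*

*(b) $\mathbb E_\tau\|\xi(\tau;F_x)\|^2=\beta$.*

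*(c) With probability $1-o(1)$, $\ \mathbb E_\tau\|\xi(\tau;\hat F)-\xi(\tau;F_x)\|^2\le\eta^2\beta$.*

*(d) The function $(\tau,\tau')\mapsto\langle\xi(\tau;\hat F),\xi(\tau';\hat F)\rangle$ is samplable up to an error $n^{O(1)}e^{-n}$.*

*Proof.* The operator $\Delta$ is self-adjoint, satisfies $0\le\Delta\le2$, and commutes with $\mathcal G$. Moreover,

$$\mathbb E_\tau\|(I-\tau)F\|^2=2\langle F,\Delta F\rangle. \tag{8}$$

Write $g\in\mathcal G$ as $\tau_1\cdots\tau_p$ with $p\le R$. For Haar-random $h$, each $h\tau_ih^{-1}$ has law $\nu$. The triangle inequality and (8) give

$$\mathbb E_h\|(I-hgh^{-1})F\|^2\le2R^2\langle F,\Delta F\rangle.$$

For $F\in\mathcal H_0$, the average of the left side over Haar-random $g$ is $2\|F\|^2$. Hence $\Delta\ge R^{-2}$ on $\mathcal H_0$, which proves (a).

By (8), $\mathbb E_\tau\|\xi(\tau;F)\|^2$ is the squared norm of the projection of $F$ onto $\mathcal H_0$. Theorem III.1(a) says that $F_x\in\mathcal H_0$, which proves (b). Applying the same identity to $\hat F-F_x$ and using Markov's inequality proves (c), since $\gamma/\eta^2\to0$.

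The inner product in (d) equals

$$\frac14\sum_{i\ge0}\big\langle(I-\tau)\hat F,\,(I-\Delta/2)^i(I-\tau')\hat F\big\rangle.$$

On $\mathcal H_0$, the operator $I-\Delta/2$ has norm at most $1-1/(2R^2)$. The terms with $i>2R^2n$ therefore total at most $n^{O(1)}e^{-n}$. The same operator is the mean of a step that applies the identity or a draw from $\nu$, each with probability $1/2$. So each remaining term is a signed sum of four averages of quantities $\langle\hat F,g\hat F\rangle$, and these are samplable. ∎

#### 1) Hidden Supports

We allow two symmetries. In the unsigned case, $x\in\{0,1\}^n$ and $\mathcal G$ consists of the coordinate permutations. In the signed case, $x\in\{0,\pm1\}^n$ and $\mathcal G$ consists of the signed permutations with an even number of sign changes. In both cases $x$ has exactly $\kappa$ nonzero entries, with $1\le\kappa\le n/4$, and the action is transitive. The sample space is arbitrary.

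**Theorem III.3.** *Under Assumptions 1–5, an efficient algorithm recovers the support of $x$ exactly, with probability $1-o(1)$, from $B^2mn^\varepsilon$ samples of $P_x$.*

*Proof.* Let $\tau_{ij}^{\pm}$ send $e_i$ to $\pm e_j$ and $e_j$ to $\pm e_i$, fixing the other basis vectors. In the unsigned case only the plus sign is used. These swaps form one conjugacy class, and we may take $R=2n$.

Let $K$ be the support, and define the share of a swap by

$$\phi(\tau)=\|\xi(\tau;F_x)\|^2.$$

The vector $\Delta^{-1/2}F_x$ is fixed by the stabilizer of $x$. There are three kinds of swaps.

- A swap of two coordinates outside $K$ fixes $x$, so its share is zero.
- The swaps with exactly one coordinate in $K$ are all conjugate under the stabilizer. They have a common share $\phi_*$.
- A swap inside $K$ is a product $\tau_{ij}^+\tau_{i'j}^{\pm}\tau_{ij}^+$ with $j\notin K$. By the triangle inequality its share is at most $9\phi_*$.

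Let $\psi_i$ be the sum over $j\ne i$ of the share of the swap of $i$ and $j$, averaged over the allowed signs. Then $\psi_i=\kappa\phi_*$ for $i\notin K$, and $\psi_i\ge(n-\kappa)\phi_*$ for $i\in K$. The two groups of scores are separated by at least $n\phi_*/2$. By Theorem III.2(b),

$$n(n-1)\beta=\sum_i\psi_i\le\big(2\kappa(n-\kappa)+9\kappa^2\big)\phi_*\le4\kappa n\phi_*. \tag{9}$$

In particular, $\phi_*>0$.

Define $\hat\phi$ in the same way from $\hat F$. On the event in Theorem III.2(c), the Cauchy–Schwarz inequality gives $\mathbb E_\tau|\hat\phi-\phi|\le3\eta\beta$. By Theorems III.2(d) and III.1(b), we can make the Monte Carlo error much smaller than $\eta\beta$. So with probability $1-o(1)$ the computed scores satisfy

$$\sum_i|\hat\psi_i-\psi_i|\le4\eta\,n(n-1)\beta\le16\eta\kappa n\phi_*,$$

where we used (9).

Select the $\kappa$ largest computed scores. Pair each missed member of $K$ with a distinct wrongly selected coordinate. Each pair contributes at least $n\phi_*/2$ to the sum above. Hence there are at most $32\eta\kappa=o(\kappa)$ pairs.

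Finally, apply a Haar-random group element to the data before the run, and undo it on the output. The error probability is then the same for all coordinates in $K$, and the same for all coordinates outside $K$. Both probabilities are $o(1)$. A coordinatewise majority vote over $\lceil\log n\rceil$ runs on fresh data errs with probability $n^{-\omega(1)}$ at each coordinate. It uses $M_0\lceil\log n\rceil\le B^2mn^\varepsilon$ samples. ∎

#### 2) Hidden Directions

Now a sample is $z=(X,Y)$, where $X\in\mathbb R^n$ and the label $Y$ may be absent. Under $Q$, the vector $X$ is standard Gaussian and independent of $Y$. The group $\mathcal G=SO(n)$ acts on $X$. The parameter $x$ is an orthonormal $r$-frame, with $r$ fixed, and $V$ is its span. This is the setting of multi-index models and of non-Gaussian component analysis.

**Theorem III.4.** *Suppose Assumptions 1–5 hold for a detector that first replaces each $X_i$ by $\sqrt{1-\sigma^2}X_i+\sigma G_i$, where the $G_i$ are independent standard Gaussian vectors and $n^{-a}\le\sigma\le1$. Then an efficient algorithm uses $B^2mn^\varepsilon$ samples of $P_x$ and, with probability $1-o(1)$, returns a unit vector within distance $O(n^{-\varepsilon/16})$ of $V$.*

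*Proof.* Let $u,u'$ be a uniformly random orthonormal pair, and put $A=uu'^{\top}-u'u^\top$. Let $\nu$ be the law of $e^{\alpha A}$, a plane rotation by an angle $\alpha\le1$ that we choose below. This is the uniform law on a conjugacy class closed under inversion.

We may take $R=3n/\alpha$. Indeed, every element of $SO(n)$ is a product of at most $n/2$ plane rotations. Each of these is a product of at most $\pi/\alpha$ rotations by $\alpha$ and one rotation by a smaller angle. The last is a product of two rotations by $\alpha$ in a three-dimensional subspace, because the angle of such a product varies continuously from $0$ to $2\alpha$ with the axes.

*Step 1: Linearization.* Because of the Gaussian smoothing, the first and second derivatives of $f$ in the $X_i$ are bounded by $n^{O(1)}$. The components of $F_x$ are obtained from $f$ by integrating some arguments against signed measures of polynomial total variation and taking linear combinations. They therefore obey bounds of the same kind.

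For an antisymmetric matrix $A$, let $\partial_AF_x=-\sum_i\langle AX_i,\nabla_{X_i}F_x\rangle$. This is linear in $A$. Taylor's theorem and the Gaussian moments of the $X_i$ give

$$\|e^{\alpha A}F_x-F_x-\alpha\,\partial_AF_x\|\le\alpha^2n^{C}\qquad\text{whenever }\|A\|_{\rm op}\le1,$$

with $C$ independent of $\alpha$. Define the linear map

$$J(A)=-2^{-1/2}\alpha\,\Delta^{-1/2}\partial_AF_x.$$

By Theorem III.2(a),

$$\|\xi(e^{\alpha A};F_x)-J(A)\|\le R\alpha^2n^C=3\alpha n^{C+1}\le\eta\sqrt\beta. \tag{10}$$

The last inequality holds for a suitable $\alpha=n^{-O(1)}$, by Theorem III.1(b). We fix this $\alpha$.

*Step 2: A matrix that identifies $V$.* Put $J_{ij}=J(e_ie_j^\top-e_je_i^\top)$. This is an antisymmetric array with entries in $\mathcal H$. Define the positive semidefinite matrix $\Gamma$ by

$$\Gamma_{il}=\sum_j\langle J_{ij},J_{lj}\rangle,\qquad T=\operatorname{tr}\Gamma=\sum_{i,j}\|J_{ij}\|^2.$$

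For any $u$, the number $u^\top\Gamma u$ is the squared Hilbert–Schmidt norm of the map $u'\mapsto J(uu'^\top-u'u^\top)$. So $\Gamma$ may be computed in any orthonormal basis.

If $h$ fixes $x$, then $J(hAh^{-1})=hJ(A)$, and hence $h^\top\Gamma h=\Gamma$. These $h$ are all the rotations of $V^\perp$. It follows that $\Gamma$ preserves $V$ and acts on $V^\perp$ as a scalar $\lambda_\perp\le T/(n-r)$.

Also, $J(A)=0$ when $A$ is supported on $V^\perp$. In a basis adapted to $V$, the array $J_{ij}$ thus vanishes on the block $V^\perp\times V^\perp$. By antisymmetry, the $r$ rows belonging to $V$ carry at least half of $T$. Therefore

$$\lambda_{\max}(\Gamma)\ge T/(2r). \tag{11}$$

*Step 3: Estimating the matrix.* Let $N=\binom n2$. For the random $A$ above, the variables $\sqrt NA_{ij}$ with $i<j$ are orthonormal. This follows from $\sum_{i<j}A_{ij}^2=1$ and from invariance under coordinate permutations and sign changes. Define

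$$\hat J_{ij}=N\,\mathbb E_A\big[A_{ij}\,\xi(e^{\alpha A};\hat F)\big].$$

Since $J(A)=\sum_{i<j}A_{ij}J_{ij}$, Bessel's inequality, (10) and Theorem III.2(c) give

$$\frac1N\sum_{i<j}\|\hat J_{ij}-J_{ij}\|^2\le\mathbb E_A\|\xi(e^{\alpha A};\hat F)-J(A)\|^2\le4\eta^2\beta$$

with probability $1-o(1)$. By (10) and Theorem III.2(b),

$$\frac1N\sum_{i<j}\|J_{ij}\|^2=\mathbb E_A\|J(A)\|^2\ge(1-\eta)^2\beta.$$

So $\hat J$ has relative Hilbert–Schmidt error at most $3\eta$, and its Gram matrix is within $9\eta T$ of $\Gamma$ in operator norm. That Gram matrix equals

$$N^2\,\mathbb E_{A,A'}\Big[AA'^\top\big\langle\xi(e^{\alpha A};\hat F),\xi(e^{\alpha A'};\hat F)\big\rangle\Big],$$

where $A'$ is an independent copy of $A$. By Theorem III.2(d), we can compute a symmetric matrix $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|_{\rm op}\le10\eta T$.

Return a top unit eigenvector $\hat u$ of $\hat\Gamma$, with eigenvalue $\hat\lambda$. Projecting the eigenvalue equation onto $V^\perp$ gives

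$$(\hat\lambda-\lambda_\perp)\operatorname{dist}(\hat u,V)\le10\eta T.$$

By (11), $\hat\lambda-\lambda_\perp\ge T/(4r)$ for large $n$. Hence $\operatorname{dist}(\hat u,V)\le40r\eta$. ∎

### C. Two Learning Problems

We now remove Assumption 5 for two models. In each, either that assumption holds or a known algorithm already succeeds.

We use one observation in both proofs. Our algorithms draw polynomially many samples in total. So we may analyze them under any family within total variation distance $n^{-\omega(1)}$ of the true one.

#### 1) Sparse PCA

Let $Q=N(0,I_n)$ and $P_x=N(0,I_n+\theta xx^\top/\kappa)$, where $x\in\{0,\pm1\}^n$ has $\kappa$ nonzero entries.

**Theorem III.5.** *Let $1\le\kappa\le n/4$ and $0<\theta=o(1)$. Suppose an efficient detector has advantage $n^{-o(1)}$ with $m\le n^{O(1)}$ samples. Then, for every fixed $\varepsilon>0$, an efficient algorithm recovers the support of $x$ exactly, with probability $1-o(1)$, from $mn^\varepsilon$ samples with the same $n$, $\kappa$ and $\theta$.*

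*Proof.* Put $w=x/\sqrt\kappa$ and $m_*=\min\{\kappa^2,n\}/\theta^2$.

First suppose $m\le m_*n^{-\varepsilon/2}$. The likelihood ratio is

$$L_x(X)=(1+\theta)^{-1/2}\exp\!\Big(\frac{\theta\langle w,X\rangle^2}{2(1+\theta)}\Big).$$

It is at least $1/2$. Under $P_x$ it is at most $e^{\theta G^2/2}$, where $G$ is standard Gaussian. Hence

$$P_x\big(L_x>n^{\sqrt\theta}\big)\le2n^{-1/\sqrt\theta}=n^{-\omega(1)},\qquad \mathbb E_{P_x}L_x^2=O(1).$$

Cap $L_x$ at $n^{\sqrt\theta}$ and renormalize. By the Cauchy–Schwarz inequality, this changes it by $n^{-\omega(1)}$ in $L^2(Q)$. The modified family has the signed symmetry and satisfies Assumption 2 with $B=2n^{\sqrt\theta}=n^{o(1)}$.

For the original family, a Gaussian integral gives

$$0\le\chi(x,x')=\big(1-\theta^2\langle w,w'\rangle^2\big)^{-1/2}-1\le\theta^2\langle w,w'\rangle^2.$$

Let $H$ be the size of the intersection of the two supports. Given $H$, the product $\langle x,x'\rangle$ is a sum of $H$ independent signs. The $i$th factorial moment of $H$ is at most $(\kappa^2/n)^i$. Therefore

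$$\mathbb E\langle w,w'\rangle^{2j}\le C_j\kappa^{-2j}\,\mathbb EH^j\le C_j'(\kappa^{-2}+n^{-1})^j.$$

For every fixed $D$, the modified family thus satisfies

$$\Lambda_D(Bm)^2\le C\max_{1\le j\le D}(2Bm/m_*)^j+n^{-\omega(1)}\le n^{-\varepsilon/2+o(1)}.$$

So Assumption 5 holds. Theorem III.3, with $\varepsilon/2$ in place of $\varepsilon$, gives the claim.

Now suppose $m>m_*n^{-\varepsilon/2}$, so that we have $M\ge m_*n^{\varepsilon/2}$ samples. Here classical methods apply [24], [25].

If $\kappa^2\le n$, all sample variances have error $O(\sqrt{\log n/M})=o(\theta/\kappa)$ with high probability. The $\kappa$ largest identify the support.

If $\kappa^2>n$, the sample covariance of half the data has operator-norm error $O(\sqrt{n/M})=o(\theta)$. Its top eigenvector $\hat w$ then satisfies $|\langle\hat w,w\rangle|\to1$. Let $\hat\Sigma$ be the sample covariance of the other half. Every coordinate of $(\hat\Sigma-I)\hat w$ is within $O(\sqrt{\log n/M})=o(\theta/\sqrt\kappa)$ of the corresponding coordinate of $\theta\langle w,\hat w\rangle w$. The $\kappa$ largest magnitudes identify the support. ∎

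#### 2) Single-Index Models

Let $X\sim N(0,I_n)$ and let $w$ be a unit vector. Under $P_w$, the law of $Y$ given $X$ depends only on $S=\langle w,X\rangle$, through a fixed known link. Under $Q$, the variables $X$ and $Y$ have the same marginals but are independent. We consider two types of link.

- **Classification.** $Y$ takes finitely many values, and each conditional probability is a piecewise Lipschitz function of $S$ that is bounded away from zero.
- **Regression.** $Y$ is a bounded, piecewise Lipschitz function of $S$, plus independent Gaussian noise of fixed positive variance.

In both types there are finitely many pieces, and the link can be evaluated efficiently. Let $h_k$ be the orthonormal Hermite polynomials. The *generative exponent* $k^\star$ is the least $k\ge1$ for which $\zeta_k(Y)=\mathbb E[h_k(S)\mid Y]$ is nonzero [3].

We use the following consequence of the upper bound in [3]. If $2\le k^\star<\infty$ and $c>0$ is fixed, an efficient estimator with $n^{k^\star/2+c}$ samples returns a unit vector $\hat w$ with $|\langle\hat w,w\rangle|\to1$ in probability.

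**Theorem III.6.** *Fix a link of either type with $2\le k^\star<\infty$. Suppose an efficient detector has advantage $n^{-o(1)}$ with $m\le n^{O(1)}$ samples. Then, for every fixed $\varepsilon>0$, an efficient algorithm uses $mn^\varepsilon$ samples from the same model and returns a unit vector $\hat w$ with $|\langle\hat w,w\rangle|\to1$ in probability.*

*Proof.* If $m>n^{k^\star/2-\varepsilon/2}$, use the estimator of [3]. Otherwise we verify the conditions of Theorem III.4 with $r=1$.

Smoothing $X$ at level $\sigma$ preserves $Q$. It moves $S$ by $O(\sigma)$ in expectation, and it moves $S$ to a different piece with probability $O(\sigma)$. So it changes $P_w$ by $O(\sigma)$ in total variation. With $\sigma=1/(mn)$, the advantage decreases by only $O(1/n)$.

For classification, Assumption 2 holds with a constant $B$. For regression, the Gaussian density gives $|\log L_w|\le C(1+|Y|)$. In this case we replace $L_w$ by $1$ whenever $|Y|>(\log n)^{2/3}$. The result is still a density, because $L_w$ has mean one over $X$ for each $Y$. The change in total variation is $n^{-\omega(1)}$, and now $B=n^{o(1)}$. The coefficients $\zeta_k$ still vanish for $1\le k<k^\star$.

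The Hermite expansion of $L_w$ gives

$$|\chi(w,w')|=\Big|\sum_{k\ge k^\star}\mathbb E[\zeta_k(Y)^2]\,\langle w,w'\rangle^k\Big|\le B\,|\langle w,w'\rangle|^{k^\star}.$$

For uniform unit vectors, $\mathbb E|\langle w,w'\rangle|^p\le C_pn^{-p/2}$. Hence, for every fixed $D$,

$$\Lambda_D(Bm)^2\le C\max_{1\le j\le D}\big(B^2mn^{-k^\star/2}\big)^j\le n^{-\varepsilon/2+o(1)}.$$

So Assumption 5 holds. Theorem III.4, with $\varepsilon/2$ in place of $\varepsilon$, completes the proof. ∎

The noisy halfspace of Section I has $k^\star=1$, so the condition $k^\star\ge2$ cannot be dropped.

The converses of Theorems III.5 and III.6 follow by the usual check on fresh data. For a single-index model, we compare the laws of $(\pm\langle\hat w,X\rangle,Y)$ with the null law on $O(\log n)$ new samples. For sparse PCA, we have $\mathrm{KL}(P_x\|Q)\le\theta^2/4$, so Fano's inequality shows that support recovery requires $m=\Omega(\kappa/\theta^2)$. Then $mn^\varepsilon$ new samples estimate the covariance on the proposed support to operator-norm error $o(\theta)$, which gives a test. Thus efficient detection and efficient recovery have the same sample exponent in both models.

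## IV. Numerical Results

Table I evaluates the formulas above in a few cases. It does not report simulations. Each entry is an exponent of $n$, with factors $n^{o(1)}$ omitted. In each row we suppose that a detector has been found between the statistical limit and the best known efficient sample size [3], [25].

**TABLE I.** Sample exponents obtained from a hypothetical detector.

| Model | Statistical limit | Best known efficient | Supposed detector | Bound on $\Lambda$ | Resulting recovery |
|---|---|---|---|---|---|
| Sparse PCA, $\kappa=n^{0.4}$, $\theta=n^{-0.1}$ | 0.6 | 1.0 | 0.8 | $-0.10$ | $0.8+\varepsilon$ |
| Sparse PCA, $\kappa=n^{0.7}$, $\theta=n^{-0.1}$ | 0.9 | 1.2 | 1.0 | $-0.10$ | $1.0+\varepsilon$ |
| Single-index, $k^\star=3$ | 1 | 1.5 | 1.2 | $-0.15$ | $1.2+\varepsilon$ |
| Single-index, $k^\star=6$ | 1 | 3 | 2 | $-0.50$ | $2+\varepsilon$ |

Theorems III.3 and III.4 also apply to weak detectors. In the last row, an advantage of $n^{-0.49}$ already implies recovery.

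## V. Conclusion

We proved that, in symmetric noisy models with a hidden support or direction, any efficient detector that beats the constant-degree bound yields efficient recovery with almost the same number of samples. For sparse PCA with a vanishing spike, and for the noisy single-index models with $k^\star\ge2$ considered here, the two tasks have the same sample exponent. The conjectured hardness of detection in these models therefore follows from the conjectured hardness of recovery.

The results have two limits. The sample loss includes a factor $B^2$, so we do not obtain the equivalence for noiseless links or for sparse PCA with a spike of constant size. Also, the exponent of the running time grows as $\varepsilon$ decreases. Whether an efficient reduction can lose only a polylogarithmic factor in samples remains open.
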